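# Limits of Accelerating Gibbs Sampling for Gaussian Graphical Models via Local Transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far Gibbs sampling for the thin-membrane Gaussian model can be accelerated by transforming its normal factor graph. Khodabandeh and Molkaraie showed that the Fourier (dual) transformation gives a relaxation time of $1+2s^2/\sigma^2$ sweeps on every graph with cycles, where $s^2$ and $\sigma^2$ are the vertex and edge variances. We compare the dual model with every local Gaussian model from which the covariance can be recovered by a local identity that remains valid on graph covers. Auxiliary variables, overlapping blocks, and arbitrary selection probabilities are allowed. On regular graphs of even degree and large girth, we prove that no nearest-neighbor sampler in this class improves on the dual sampler by more than one sweep. For every degree at least three and every bounded interaction range, the order $s^2/\sigma^2$ cannot be improved, even on random regular graphs. In contrast, on an infinite family of 14-regular graphs, adding one factor per triangle to the dual model reduces the relaxation time to fewer than 19 sweeps for all $s$ and $\sigma$.

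## I. Introduction

In this paper, we ask whether the dual normal factor graph is the best local rewriting of a Gaussian graphical model for the purpose of Gibbs sampling.

Khodabandeh and Molkaraie [1] considered the thin-membrane model on a graph with $m$ edges. They took the Fourier transform of the factors of its normal factor graph [2] and recovered the original covariance from samples of the resulting dual model. The relaxation time of their sampler is $m+2ms^2/\sigma^2$ updates on every graph with cycles. This is independent of the topology, but it diverges with the coupling strength $s/\sigma$. They also derived an effective rate, governed by the algebraic connectivity, which stays bounded away from one on expanders. One might therefore hope that another transformation removes the slow modes on expanders altogether. There are many candidates, including holographic transformations [3], auxiliary variables, blocking, and collapsing.

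We define a class of local Gaussian representations that accommodates such constructions, and we obtain the following results.

- On regular graphs of even degree and large girth, every nearest-neighbor sampler in the class has a relaxation time of at least $2ms^2/\sigma^2$ updates (Proposition 4). The dual sampler is thus within one sweep of optimal, for every graph size and all $s$ and $\sigma$.
- For $s\ge\sigma$, the same bound holds up to a constant factor for every degree at least three and every bounded range (Proposition 5). This includes random regular graphs, whose algebraic connectivity is asymptotically the largest possible.
- On a fixed graph, the divergence in $s/\sigma$ can be removed precisely when short cycles span the cycle space, up to a factor of three in the meaning of "short" (Proposition 8). On suitable graphs of bounded degree, the resulting number of sweeps is also independent of the graph size (Proposition 9).

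Exact rates for a given Gaussian target are due to Amit [4] and to Roberts and Sahu [5], and Power [6] optimizes the selection probabilities for a given target. In our problem the target may be chosen as well. Query lower bounds for Gaussian sampling, such as [7], concern a worst-case precision matrix accessed through an oracle.

The closest lower bounds deduce a small spectral gap from slowly decaying correlations. This method goes back to Combes and Thomas [8]; see also [9], [10], and, for local reversible Markov chains, [11]. It is effective on large lattices. It does not settle our question on expanders, where the vertex variables of the dual model are almost uncorrelated for large $s/\sigma$.

We use the exponential weights of [8], but we let them be multivalued around long cycles, as in Floquet theory [12]. This is legitimate because a local construction cannot distinguish a graph from its covers, a principle known from distributed computing [13] and iterative decoding [14]. Our positive result uses Garland's method [15], in the form that underlies Żuk's criterion for property (T) [16]. The comparison of large-girth expanders with such graphs was suggested by the work of Willett and Yu [17].

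Bold letters denote vectors and matrices, and $\boldsymbol\delta_i$ is a coordinate vector.

Sections II–IV define the model, its local representations, and their Gibbs samplers. Section V develops the main tool, Section VI proves the lower bounds, and Section VII gives the construction. Open problems are listed in Section VIII. The Appendix extends the lower bounds to local rules that are only asymptotically correct on random regular graphs.

## II. The Model

Let $G=(\mathcal V,\mathcal E)$ be a finite, simple, connected graph with $n$ vertices and $m$ edges. Let $\mathbf B$ be its $n\times m$ oriented incidence matrix and $\mathbf L=\mathbf B\mathbf B^\intercal$ its Laplacian. The thin-membrane model is the centered Gaussian vector $\mathbf X$ with precision matrix

$$\mathbf Q=\boldsymbol\Sigma^{-1}=s^{-2}\mathbf I+\sigma^{-2}\mathbf L. \tag{1}$$

The dual model is the centered Gaussian vector $\tilde{\mathbf Y}\in\mathbb R^{m}$ with precision matrix $\mathbf R=\sigma^2\mathbf I+s^2\mathbf B^\intercal\mathbf B$. By [1, Proposition 2], which is an instance of the Woodbury identity,

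$$\boldsymbol\Sigma=s^2\mathbf I-s^4\,\mathbf B\mathbf R^{-1}\mathbf B^\intercal. \tag{2}$$

To treat vertex and edge variables together, we call the vertices and the edge midpoints of $G$ *sites*, and we identify each edge with its midpoint. Every half-edge has length $1/2$, and distances are measured along shortest paths. A matrix whose rows and columns are placed at sites has *radius* $\rho$ if its entries vanish between sites more than $\rho$ apart.

Throughout, $\rho\ge1$ is a fixed integer, and a cycle of $G$ is *short* if its length is at most $6\rho$.

## III. Local Representations of the Model

A *local representation* of radius $\rho$ is a centered Gaussian vector $\mathbf Z\in\mathbb R^N$ whose variables are placed at sites, with the following two properties.

- Its precision matrix is $\mathbf M=\sum_a\mathbf M_a\succ0$. Each *factor* $\mathbf M_a$ is non-negative definite and involves variables at pairwise distance at most $\rho$.
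- There are real matrices $\mathbf D,\mathbf F,\mathbf H$ of radius $\rho$ such that

$$\boldsymbol\Sigma=\mathbf D+\mathbf F\mathbf M^{-1}\mathbf H^\intercal. \tag{3}$$

We do not restrict the number of variables, the size of the coefficients, or their dependence on $s$ and $\sigma$.

We also require that (3) hold for a local reason. A cover of $G$ is *admissible* if every short cycle lifts to cycles of the same length. On such a cover, we place a copy of each variable at every site above its own. The *lift* $\hat{\mathbf K}$ of a matrix $\mathbf K$ of radius $\rho$ has the entry $K_{ij}$ between copies of $i$ and $j$ at distance at most $\rho$, and is zero elsewhere. In particular, $\hat{\mathbf Q}$ is the precision matrix (1) of the cover. The representation is *liftable* if, on every finite admissible cover, $\hat{\mathbf M}$ is invertible and

$$\hat{\mathbf Q}\big(\hat{\mathbf D}+\hat{\mathbf F}\hat{\mathbf M}^{-1}\hat{\mathbf H}^\intercal\big)=\mathbf I. \tag{4}$$

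An admissible cover has the same balls of radius $2\rho$ as $G$. Hence any rule that builds the representation from these balls, and that is correct on all graphs, gives a liftable representation.

**Example 1.** The primal model has $\mathbf M=\mathbf Q$, $\mathbf D=\mathbf 0$, and $\mathbf F=\mathbf H=\mathbf I$. The dual model has $\mathbf M=\mathbf R$, $\mathbf D=s^2\mathbf I$, and $\mathbf F=-\mathbf H=s^2\mathbf B$. Both have radius one and are liftable.

**Example 2.** Integrate out the variables on an independent set of $G$. Then $\mathbf M$ is a Schur complement of $\mathbf Q$, the matrix $\mathbf F=\mathbf H$ gives the conditional means, and $\mathbf D$ gives the conditional variances. This collapsed model has radius two. It is liftable however the independent set was chosen, since the preimage of an independent set is independent.

**Example 3.** Some hypothesis like liftability is necessary. For each ordered pair $(u,v)$, place an independent Gaussian Markov chain with a fixed nonzero correlation along a path from $u$ to $v$. Let $\mathbf F$ read its first variable at $u$ and let $\mathbf H$ read its last variable at $v$, scaled so that the chain contributes $\Sigma_{uv}$. Then (3) holds and $\mathbf M$ does not depend on $s$ or $\sigma$, but the answer has been written into the coefficients.

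## IV. Gibbs Sampling

A *block* $\beta$ is a subspace of $\mathbb R^N$ placed at a site, whose vectors are supported on variables within distance $\rho$ of that site. Updating $\beta$ means resampling the current state $\mathbf z$ from the conditional distribution on $\mathbf z+\beta$. At each step, the sampler updates one of finitely many blocks, chosen independently with probabilities $p_\beta>0$. Blocks may overlap.

A block $\beta$ *meets* a factor $a$ if $\mathbf M_a\beta\ne\{\mathbf 0\}$. We write $p(a)$ for the total probability of the blocks that meet $a$. The sampler has *range* $r\ge1$ if any two blocks that meet a common factor are at distance at most $r$. Every sampler has range $3\rho$. A *nearest-neighbor* sampler has range one, as do the primal and dual samplers of [1].

### A. Convergence Rates

Let $\mathbf P_\beta$ be the orthogonal projection onto $\mathbf M^{1/2}\beta$. In the coordinates $\boldsymbol\xi=\mathbf M^{1/2}\mathbf Z$, an update is

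$$\boldsymbol\xi\leftarrow(\mathbf I-\mathbf P_\beta)\boldsymbol\xi+\mathbf P_\beta\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim\mathcal N(\mathbf 0,\mathbf I).$$

We define the gap and the *relaxation time*, counted in updates, by

$$\gamma=\lambda_{\min}\Big(\sum_\beta p_\beta\mathbf P_\beta\Big),\qquad T=1/\gamma. \tag{5}$$

If $\boldsymbol\phi$ is a unit eigenvector for $\gamma$, the statistic $\boldsymbol\phi^\intercal\boldsymbol\xi$ has stationary autocorrelation $(1-\gamma)^t$ at lag $t$. The $L^2$ convergence rate per update is therefore no better than $1-\gamma$. For uniformly chosen single variables it equals $1-\gamma$; see [4] and [5, Theorem 2].

In this notation, Propositions 1 and 4 of [1] state that

$$T_{\mathrm p}=n+2m\frac{s^2}{\sigma^2},\qquad T_{\mathrm d}=m+2m\frac{s^2}{\sigma^2}, \tag{6}$$

for the primal sampler on regular graphs and the dual sampler on graphs with cycles, respectively. A *sweep* will always mean $m$ updates.

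## V. The Twisted Model

A *twist* $\omega$ is an antisymmetric function on oriented half-edges whose sum around every short cycle is zero. A closed walk of length at most $6\rho$ decomposes into short cycles and backtracking steps. Hence all walks of length at most $3\rho$ from a site $x$ to a site $y$ have the same sum, which we denote by $\omega(x,y)$. For a matrix $\mathbf K$ of radius $3\rho$, define

$$(\mathbf K_\omega)_{ij}=K_{ij}\,e^{\omega(i,j)},$$

where $i$ and $j$ stand for their sites. The twist of a product is the product of the twists whenever the radii add up to at most $3\rho$.

We first show that a liftable representation inherits every singularity of the twisted model.

**Proposition 1.** Consider a liftable representation and a real twist $\omega$. If $\mathbf Q_\omega$ is singular, then $\mathbf M_\omega$ is singular.

**Proof.** Let $\kappa$ be an integer-valued twist and $q$ a positive integer. Take the sites $(x,j)$ with $j\in\mathbb Z_q$, and join $(x,j)$ to $(y,j+\kappa(x,y))$ for each half-edge $(x,y)$. This defines a finite admissible cover. On vectors of the form $f(x)e^{2\pi\mathrm ij/q}$, the lift $\hat{\mathbf K}$ acts as $\mathbf K_\eta$ acts on $f$, where $\eta=2\pi\mathrm i\kappa/q$. Restricting (4) to these vectors and multiplying by $\det\mathbf M_\eta$ gives

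$$\mathbf Q_\eta\Big(\det(\mathbf M_\eta)\,\mathbf D_\eta+\mathbf F_\eta\operatorname{adj}(\mathbf M_\eta)(\mathbf H^\intercal)_\eta\Big)=\det(\mathbf M_\eta)\,\mathbf I. \tag{7}$$

The space $\Omega$ of real twists is defined by linear equations with integer coefficients, so these $\eta$ are dense in $\mathrm i\Omega$. Both sides of (7) are entire functions on $\Omega+\mathrm i\Omega$. Thus (7) holds on this whole space, and in particular at $\eta=\omega$. There its left side is singular, which forces $\det\mathbf M_\omega=0$. ∎

**Proposition 2.** Suppose that a real twist $\omega$ satisfies

$$\sum_{(u,v)\in\mathcal E}\sinh^2\!\Big(\frac{\omega(u,v)+h_v-h_u}{2}\Big)\ge\frac{n\sigma^2}{4s^2}\quad\text{for all }\mathbf h\in\mathbb R^{n}. \tag{8}$$

Then $\mathbf Q_{\alpha\omega}$ is singular for some $\alpha\in(0,1]$.

**Proof.** For large $c$, the matrix $c\mathbf I-\mathbf Q_{\alpha\omega}$ is entrywise non-negative and irreducible. By the Perron–Frobenius theorem, $\mathbf Q_{\alpha\omega}$ has a real eigenvalue $\tau(\alpha)$, continuous in $\alpha$, with a positive eigenvector $(e^{h_v})_v$. Divide row $u$ of the eigenvalue equation by $e^{h_u}$ and sum over $u$ to get

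$$n\tau(\alpha)=\frac n{s^2}-\frac4{\sigma^2}\sum_{(u,v)\in\mathcal E}\sinh^2\!\Big(\frac{\alpha\omega(u,v)+h_v-h_u}{2}\Big).$$

Hence $\tau(1)\le0$, whereas $\tau(0)=s^{-2}>0$. ∎

Next we convert the singularity into a bound on the gap of the untwisted sampler on $G$. Let $w_a$ be the maximum of $|\omega(\beta,\beta')|$ over blocks $\beta,\beta'$ that meet the factor $a$.

**Proposition 3.** For every sampler of a liftable representation, and every real twist that satisfies (8),

$$\gamma\le\max_a\;p(a)\sinh^2(w_a/2). \tag{9}$$

**Proof.** We begin with an inequality. For vectors $\mathbf v_j$ and numbers $h_j\in[-b,b]$,

$$\sum_{j,l}\langle\mathbf v_j,\mathbf v_l\rangle\big(\cosh(h_j-h_l)-1\big)\ge-\sinh^2(b)\Big(\sum_j\|\mathbf v_j\|\Big)^2. \tag{10}$$

This is trivial if $b=0$. Otherwise, put

$$f(h)=\frac{\cosh h\cosh b-1}{\sinh b},\qquad \mathbf g(h)=\Big(\frac{\cosh h-\cosh b}{\sinh b},\ \sinh h\Big).$$

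Expanding shows that $\cosh(h-h')-1=f(h)f(h')-\langle\mathbf g(h),\mathbf g(h')\rangle$. Taking $h'=h$ gives $\|\mathbf g(h)\|=f(h)\le\sinh b$ on $[-b,b]$. The left side of (10) equals

$$\Big\|\sum_j f(h_j)\mathbf v_j\Big\|^2-\Big\|\sum_j\mathbf g(h_j)\otimes\mathbf v_j\Big\|^2,$$

and (10) follows from the triangle inequality.

We may assume that $\gamma>0$. Scaling $\omega$ by $\alpha\le1$ can only decrease the right side of (9). By Propositions 1 and 2, it is therefore enough to prove (9) when $\mathbf M_\omega$ is singular.

Let the columns of $\boldsymbol\Phi_\beta$ be a basis of $\beta$ with $\boldsymbol\Phi_\beta^\intercal\mathbf M\boldsymbol\Phi_\beta=p_\beta\mathbf I$, and place them at the site of $\beta$. Collect all these columns in a matrix $\boldsymbol\Phi$, and set $\mathbf W=\boldsymbol\Phi^\intercal\mathbf M\boldsymbol\Phi$. Since

$$\mathbf M^{1/2}\boldsymbol\Phi\boldsymbol\Phi^\intercal\mathbf M^{1/2}=\sum_\beta p_\beta\mathbf P_\beta,$$

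the matrix $\mathbf W$ has rank $N$, and its smallest nonzero eigenvalue is $\gamma$. On the other hand, $\mathbf W_\omega=(\boldsymbol\Phi^\intercal)_\omega\mathbf M_\omega\boldsymbol\Phi_\omega$ has rank at most $N-1$. By counting dimensions, the range of $\mathbf W$ contains a real unit vector $\mathbf u=(\mathbf u_\beta)_\beta$ with $\mathbf W_\omega\mathbf u=\mathbf 0$. Thus

$$\gamma\le\mathbf u^\intercal(\mathbf W-\mathbf W_\omega)\mathbf u. \tag{11}$$

Put $\mathbf v_{a\beta}=\mathbf M_a^{1/2}\boldsymbol\Phi_\beta\mathbf u_\beta$. This vector vanishes unless $\beta$ meets $a$, and

$$\sum_a\|\mathbf v_{a\beta}\|^2=p_\beta\|\mathbf u_\beta\|^2. \tag{12}$$

For each factor $a$, fix one of its variables $o$, and put $h_{a\beta}=\omega(o,\beta)$ for the blocks that meet $a$. Two such blocks $\beta,\beta'$ lie within distance $\rho$ of variables $i,j$ of $a$, respectively. Hence

$$\omega(\beta,\beta')=\omega(\beta,i)+\omega(i,j)+\omega(j,\beta')=h_{a\beta'}-h_{a\beta},$$

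where we used $\omega(i,j)=\omega(i,o)+\omega(o,j)$. For fixed $a$, the numbers $h_{a\beta}$ therefore lie in an interval of length $w_a$.

Symmetrizing (11) in $\beta,\beta'$, and applying (10) and the Cauchy–Schwarz inequality, we obtain

$$\begin{aligned}\gamma&\le-\sum_a\sum_{\beta,\beta'}\langle\mathbf v_{a\beta},\mathbf v_{a\beta'}\rangle\big(\cosh(h_{a\beta}-h_{a\beta'})-1\big)\\&\le\sum_a p(a)\sinh^2(w_a/2)\sum_\beta\frac{\|\mathbf v_{a\beta}\|^2}{p_\beta}.\end{aligned}$$

Now (9) follows from (12) and $\|\mathbf u\|=1$. ∎

## VI. Lower Bounds on the Relaxation Time

It remains to choose the twist. We let it circulate along long cycles, and we make it small where the sampler works hardest.

In this section, $\mathcal S\subseteq\mathcal E$ is a nonempty set of edges, none of which lies on a short cycle, such that every vertex has even degree in $\mathcal S$. We denote the largest of these degrees by $\Delta$.

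**Proposition 4.** Every nearest-neighbor sampler of a liftable representation satisfies

$$T\ge\frac{4|\mathcal S|^2}{\Delta n}\,\frac{s^2}{\sigma^2}. \tag{13}$$

In particular, if $G$ is regular of even degree and has no short cycles, then

$$T\ge2m\frac{s^2}{\sigma^2}=T_{\mathrm d}-m. \tag{14}$$

**Proof.** Orient $\mathcal S$ so that every vertex has equal in-degree and out-degree. Let $\pi_x$ be the total probability of the blocks placed at the site $x$. Fix $\varepsilon>0$, and define

$$q_v=2\pi_v+\sum_{e\ni v}\pi_e+\frac{2\varepsilon}n,\qquad q_e=\frac{q_u+q_v}2\quad\text{for }e=(u,v).$$

Since $\sum_vq_v=2(1+\varepsilon)$, the mean $\bar q$ of $q_e$ over $\mathcal S$ is at most $(1+\varepsilon)\Delta/|\mathcal S|$. Set

$$c=\frac{\bar q\,n\sigma^2}{4|\mathcal S|s^2},\qquad g(q)=\operatorname{arsinh}\sqrt{c/q}.$$

The function $g$ is decreasing and convex, because $g'(q)=-\sqrt c/(2q\sqrt{q+c})$. Thus $2g(q_e)\le g(q_u)+g(q_v)$. For each oriented edge $e=(u,v)$ of $\mathcal S$, we can therefore choose

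$$\omega(u,e)\in[0,g(q_u)],\qquad\omega(e,v)\in[0,g(q_v)],\qquad\omega(u,e)+\omega(e,v)=2g(q_e).$$

Let $\omega$ vanish outside $\mathcal S$. It then vanishes on all short cycles, so it is a twist.

For any $\mathbf h$, the differences $h_v-h_u$ sum to zero over $\mathcal S$. By Jensen's inequality for $\sinh^2$ and then for $g$, the left side of (8) is at least

$$|\mathcal S|\sinh^2\Big(\frac1{|\mathcal S|}\sum_{e\in\mathcal S}g(q_e)\Big)\ge|\mathcal S|\sinh^2 g(\bar q)=\frac{n\sigma^2}{4s^2}. \tag{15}$$

Hence Proposition 3 applies.

The blocks that meet a factor $a$ occupy sites at pairwise distance at most one. There are three possibilities for such a set of sites.

1. It is contained in $\{v\}\cup\{e:e\ni v\}$ for a vertex $v$. Then $p(a)\le q_v$ and $w_a\le2g(q_v)$.
2. It is contained in $\{u,e,v\}$ for an edge $e=(u,v)$. Then $p(a)\le\pi_u+\pi_e+\pi_v\le q_e$ and $w_a\le2g(q_e)$.
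3. It consists of at least three pairwise adjacent vertices, or of the three midpoints of a triangle. Then $w_a=0$, because triangles are short.

In each case $p(a)\sinh^2(w_a/2)\le c$. Thus $\gamma\le c$, and (13) follows as $\varepsilon\to0$. For (14), take $\mathcal S=\mathcal E$ and use $\Delta n=2m$. ∎

For samplers of larger range, the same argument loses only a constant factor.

**Proposition 5.** Let $J$ be the largest number of edge midpoints within distance $2r$ of a site. Every sampler of range $r$ of a liftable representation satisfies

$$\frac1T\le\frac J{|\mathcal S|}\sinh^2\Big(\frac{r\sigma}{2s}\sqrt{\frac n{|\mathcal S|}}\Big). \tag{16}$$

**Proof.** Orient $\mathcal S$ as before. Let $q_e$ be $\varepsilon/m$ plus the total probability of the blocks within distance $2r$ of $e$. Its mean $\bar q$ over $\mathcal S$ is at most $(J+\varepsilon)/|\mathcal S|$. Define $g$ as before, but with

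$$c=\bar q\,\sinh^2\Big(\frac{r\sigma}{2s}\sqrt{\frac n{|\mathcal S|}}\Big).$$

Let $\omega=g(q_e)/r$ on both halves of each oriented edge $e\in\mathcal S$, and $\omega=0$ elsewhere. As in (15), the left side of (8) is at least $|\mathcal S|(g(\bar q)/r)^2=n\sigma^2/(4s^2)$.

A shortest path between two blocks that meet $a$ has at most $2r$ half-edges. Each midpoint $e$ on this path is within distance $2r$ of all blocks that meet $a$, so $q_e\ge p(a)$. Hence $w_a\le2g(p(a))$, and Proposition 3 gives $\gamma\le c$. Finally, let $\varepsilon\to0$. ∎

We now apply these bounds to two graph families considered in [1]; see Table I.

*Random regular graphs.* Fix $k\ge3$. With probability tending to one, a random $k$-regular graph is connected, and its short cycles are vertex-disjoint and at most $\log n$ in number [18]. If $k$ is even, deleting these cycles leaves a valid set $\mathcal S$ with $m-o(n)$ edges. If $k$ is odd, we delete them and then move cycles into $\mathcal S$ one at a time until a forest remains. This gives $|\mathcal S|\ge m-n-o(n)$ and $\Delta\le k-1$. The same choices work for any $k$-regular graph without short cycles. In all these cases $|\mathcal S|\ge n/3$ (for large $n$ in the random case), and (16) with $r=3\rho$ shows that every sampler satisfies

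$$T\ge c(k,\rho)\,m\,\frac{s^2}{\sigma^2}\qquad\text{for all }s\ge\sigma,$$

where $c(k,\rho)>0$.

*The torus.* Consider a square torus of side greater than $6\rho$. Call a scan *uniform* if $\pi_x$ is constant on vertices and constant on edges. Take $\mathcal S=\mathcal E$, oriented rightward and upward. For a uniform scan, the function $\omega$ in either proof is constant on the oriented half-edges. Short cycles have zero net displacement, so $\omega$ is a twist, and there are no triangles. Hence (14) and (16) remain valid.

**Table I.** Relaxation times $T/m$, in sweeps, for nearest-neighbor samplers of liftable representations. The dual sampler has $T_{\mathrm d}/m=1+2s^2/\sigma^2$ in every row.

| Graph | Best possible $T/m$ |
|---|---|
| Regular of even degree, no short cycles | at least $2s^2/\sigma^2$ |
| Torus, uniform scans | at least $2s^2/\sigma^2$ |
| Random $k$-regular, even $k\ge4$ | at least $(2-o(1))\,s^2/\sigma^2$ |
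| Random $k$-regular, odd $k\ge3$ | at least $\big(\tfrac{2(k-2)^2}{k(k-1)}-o(1)\big)\,s^2/\sigma^2$ |
| The 14-regular graphs of Example 4 | less than $19$ |

### A. Other Updating Strategies

Propositions 4 and 5 hold for all selection probabilities. As a result, they also limit deterministic and random-permutation sweeps, whose analysis was left open in [1]. The argument below is the one behind the union bound for sequences of projections [19].

**Proposition 6.** Fix a sequence of $t$ block updates, and let $\gamma$ be given by (5), with $p_\beta$ the frequency of $\beta$ in the sequence. In stationarity, the values of $\boldsymbol\phi^\intercal\boldsymbol\xi$ before and after the sequence have correlation at least $(1-t\gamma)/(1+t\gamma)$.

**Proof.** Let $\mathbf P_1,\dots,\mathbf P_t$ be the projections in order. Put $\mathbf u_0=\boldsymbol\phi$ and $\mathbf u_j=(\mathbf I-\mathbf P_j)\mathbf u_{j-1}$. The correlation is $c=\langle\boldsymbol\phi,\mathbf u_t\rangle$. We have $\sum_j\|\mathbf P_j\boldsymbol\phi\|^2=t\gamma$ and $\sum_j\|\mathbf P_j\mathbf u_{j-1}\|^2=1-\|\mathbf u_t\|^2\le1-c^2$. Hence

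$$1-c=\sum_j\langle\mathbf P_j\boldsymbol\phi,\mathbf P_j\mathbf u_{j-1}\rangle\le\sqrt{t\gamma(1-c^2)},$$

which gives $1-c\le t\gamma(1+c)$. ∎

Under the hypotheses of (14), every order of updates thus needs at least $2s^2/(3\sigma^2)$ sweeps to reduce all such correlations to $1/2$.

### B. The Effective Convergence Rate

A slow mode need not affect the mean of $\mathbf F\mathbf Z$. In the dual model, the mean of $\mathbf B\tilde{\mathbf Y}$ converges at the effective rate of [1, Proposition 5]. We next show that random single-variable updates cannot hide the slow mode from the marginal variances.

**Proposition 7.** Suppose that $\mathbf H=\pm\mathbf F$, that the blocks are the single variables, and that each connected component of the graph of $\mathbf M$ contains a variable whose column in $\mathbf F$ is nonzero. Start from $\mathbf Z^{(0)}=\mathbf 0$, and let $\boldsymbol\Sigma_t=\mathbf D+\mathbf F\operatorname{Cov}(\mathbf Z^{(t)})\mathbf H^\intercal$ after $t$ updates. Then there are a vertex $v$ and a constant $c>0$, depending on the model and the sampler, such that

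$$|(\boldsymbol\Sigma_t-\boldsymbol\Sigma)_{vv}|\ge c\,(1-\gamma)^{2t}\quad\text{for all large }t.$$

**Proof.** Here $\mathbf P_i$ projects onto $\mathbf b_i=\mathbf M^{1/2}\boldsymbol\delta_i$, and $\langle\mathbf b_i,\mathbf b_j\rangle=M_{ij}$. We may therefore choose $\boldsymbol\phi$ in the span of the $\mathbf b_i$ of one component. Choose $i$ in this component and $v$ with $F_{vi}\ne0$. Put $\mathbf u=\mathbf M^{-1/2}\mathbf F^\intercal\boldsymbol\delta_v$, so that $\langle\mathbf b_i,\mathbf u\rangle=F_{vi}$.

Let $\boldsymbol\Pi_t=(\mathbf I-\mathbf P_{i_t})\cdots(\mathbf I-\mathbf P_{i_1})$. Given the selected indices, $\boldsymbol\xi^{(t)}$ is centered with covariance $\mathbf I-\boldsymbol\Pi_t\boldsymbol\Pi_t^\intercal$. The error at $v$ is therefore $\mathbb E\|\boldsymbol\Pi_t^\intercal\mathbf u\|^2$.

Consider the span of all vectors obtained by applying finitely many factors $\mathbf I-\mathbf P_j$ to $\mathbf u$. It is invariant under every $\mathbf P_j$. It thus contains $\mathbf b_i$, then every $\mathbf b_j$ of the component, and hence $\boldsymbol\phi$. So one of these vectors, say $\mathbf u'$, has $\langle\boldsymbol\phi,\mathbf u'\rangle\ne0$. If $\mathbf u'$ uses $l$ factors, the first $l$ factors of $\boldsymbol\Pi_t^\intercal$ produce it with a probability $p>0$ that does not depend on $t$. Jensen's inequality for the remaining independent factors gives

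$$\mathbb E\|\boldsymbol\Pi_t^\intercal\mathbf u\|^2\ge p\,\langle\boldsymbol\phi,\mathbf u'\rangle^2(1-\gamma)^{2(t-l)}.\qquad∎$$

The asymptotic time constant for the marginal variances is thus at least $T/2$. This applies to the dual sampler itself. Consequently, when $s^2\lambda_2(\mathbf L)\ge\sigma^2$, the effective rate of [1] holds for linear statistics but does not extend to variances.

### C. Computational Complexity

Every update costs at least one operation, and a dual update costs $\mathcal O(1)$ operations [1, Section VI-B]. For $s\ge\sigma$, in the first four rows of Table I, the dual sampler therefore minimizes the number of operations per relaxation time up to an absolute constant. By (6), the primal sampler needs nearly the same number of updates, but each one reads $k$ neighbors.

## VII. The Dual Model with Cycle Factors

The slow modes of $\mathbf R$ form the cycle space $\mathcal N(\mathbf B)$, which does not contribute to (2). We may therefore give them additional precision. Local simulations of electrostatics exploit the same decoupling of the divergence-free part of a field [20].

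Let the rows of $\mathbf C$ be the signed indicator vectors of a family of cycles of length at most $2\rho$. For $\tau>0$, define

$$\mathbf M=\sigma^2\mathbf I+s^2\mathbf L_1,\qquad\mathbf L_1=\mathbf B^\intercal\mathbf B+\tau\,\mathbf C^\intercal\mathbf C. \tag{17}$$

The matrix $\mathbf L_1$ is a weighted Hodge Laplacian. In the dual normal factor graph, (17) adds one zero-sum indicator factor and one Gaussian factor for each cycle.

Since $\mathbf C\mathbf B^\intercal=\mathbf 0$, we have $\mathbf M\mathbf B^\intercal=\mathbf R\mathbf B^\intercal=\mathbf B^\intercal(\sigma^2\mathbf I+s^2\mathbf L)$. Hence $\mathbf M^{-1}\mathbf B^\intercal=\mathbf R^{-1}\mathbf B^\intercal$, and (2) holds with $\mathbf M$ in place of $\mathbf R$. The chosen cycles lift to cycles on every admissible cover, where the same computation applies. Thus (17) is a liftable representation of radius $\rho$.

For uniformly chosen single variables, (5) gives

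$$\frac Tm\le\frac{\max_eM_{ee}}{\lambda_{\min}(\mathbf M)}\le\frac{\max_e(\mathbf L_1)_{ee}}{\lambda_{\min}(\mathbf L_1)}. \tag{18}$$

**Proposition 8.** Fix any connected graph $G$.

1. If the cycles of length at most $2\rho$ span $\mathcal N(\mathbf B)$, there are liftable representations of radius $\rho$ and samplers for which $T$ is bounded uniformly in $s$ and $\sigma$.
2. If the cycles of length at most $6\rho$ do not span $\mathcal N(\mathbf B)$, every sampler of every liftable representation of radius $\rho$ has $1/T\le\sinh^2\big(3\rho\sqrt n\,\sigma/(2s)\big)$. Thus $T$ grows at least in proportion to $s^2/\sigma^2$.

**Proof.** In the first case, use all cycles of length at most $2\rho$ in (17). Then $\mathbf L_1\succ0$, and (18) applies.

In the second case, choose a unit vector $\mathbf y\in\mathcal N(\mathbf B)$ orthogonal to all short cycles. Let $\omega(u,v)=\sqrt n\,\sigma y_e/s$ for $e=(u,v)$, split equally between the two half-edges. This is a twist. It satisfies (8), because $\sinh^2x\ge x^2$ and $\mathbf y$ is orthogonal to every $\mathbf B^\intercal\mathbf h$. Apply Proposition 3 with $p(a)\le1$ and $w_a\le3\rho\sqrt n\,\sigma/s$. ∎

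To make the first bound independent of the graph size, we use triangles. The midpoints of a triangle are at pairwise distance one, so the representation has radius one and the sampler is nearest-neighbor. The *link* of a vertex is the subgraph induced by its neighbors.

**Proposition 9.** Let $G$ be $k$-regular, and suppose that every link is $j$-regular with algebraic connectivity at least $\nu>j/2$. Use all triangles in (17), with $\tau=k/\nu$. Then the random-sweep sampler satisfies, for all $s$ and $\sigma$,

$$\frac Tm\le\frac{2\nu+kj}{k(2\nu-j)}. \tag{19}$$

**Proof.** We include Garland's computation [15], [16] for completeness. For $\mathbf y\in\mathbb R^m$, let $\mathbf y_v\in\mathbb R^k$ list its values on the edges at $v$, oriented away from $v$. Let $\mathbf L_v$ be the Laplacian of the link of $v$. If $a,b,c$ are the values of $\mathbf y$ around a triangle, then

$$(a+b+c)^2=(a+b)^2+(b+c)^2+(c+a)^2-a^2-b^2-c^2.$$

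Each of the first three terms on the right is the squared difference of some $\mathbf y_v$ along an edge of a link. Every edge of $G$ lies in $j$ triangles. Summing over triangles gives

$$\|\mathbf C\mathbf y\|^2=\sum_v\mathbf y_v^\intercal\mathbf L_v\mathbf y_v-j\|\mathbf y\|^2\ge\nu\Big(2\|\mathbf y\|^2-\frac1k\|\mathbf B\mathbf y\|^2\Big)-j\|\mathbf y\|^2.$$

Hence $\lambda_{\min}(\mathbf L_1)\ge k(2-j/\nu)$. The diagonal entries of $\mathbf L_1$ equal $2+kj/\nu$, and (19) follows from (18). ∎

**Example 4.** The Bruhat–Tits building of $\mathrm{PGL}_3(\mathbb F_2((y)))$ has arbitrarily large finite quotients with the same links as the building; see [21] for explicit constructions. Their graphs are 14-regular, and every link is the incidence graph of the Fano plane. That graph has adjacency eigenvalues $\pm3$ and $\pm\sqrt2$, so $j=3$ and $\nu=3-\sqrt2$. By (19),

$$\frac Tm\le\frac{48-2\sqrt2}{14(3-2\sqrt2)}<19,$$

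and each sweep still costs $\mathcal O(m)$ operations.

For instance, at $s/\sigma=100$, the triangle factors reduce the relaxation time from $20001$ sweeps to fewer than $19$. On a random 14-regular graph, every nearest-neighbor sampler of a liftable representation needs at least $20000-o(1)$ sweeps. Yet the algebraic connectivity of the random graph tends to $14-2\sqrt{13}$, the largest possible limit [22].

## VIII. Future Work

Several questions remain open.

- Our constant is sharp for even degree and range one. We do not know the optimal constant for odd degree, or its correct dependence on the range.
- The lower bounds concern exact Gaussian representations and local heat-bath updates. They do not cover over-relaxation, non-Gaussian auxiliary variables, or nonlocal moves such as those of multigrid Monte Carlo [23]. The trade-off between the relaxation time and a fixed error in (3) is also open.
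- Proposition 8 concerns a fixed graph. It would be interesting to characterize the graph families on which $T/m$ can be bounded independently of both $n$ and $s/\sigma$.

## IX. Conclusion

We proved that the universal rate of the dual Gibbs sampler is essentially the limit of local Gaussian transformations on regular graphs of large girth and on random regular graphs. For even degree, large girth, and nearest-neighbor samplers, at most one sweep can be saved. A large algebraic connectivity does not remove this limit. Short cycles that span the cycle space do remove it, and on suitable graphs they yield a relaxation time of a constant number of sweeps.

## Appendix: Representations That Are Exact on the Tree

The finite covers in Proposition 1 are poor expanders, so one might try to avoid our bounds with a rule designed only for random regular graphs. We show that this is not possible for rules with finitely many labels.

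Our lower bounds on $T$ use (3) and (4) only through Proposition 1. The next result gives the same conclusion from an identity on the covering tree. It is related to Linnell's work on division rings of free groups [24], but our proof is elementary.

**Proposition 10.** Suppose that $G$ has no short cycles. On its universal covering tree, suppose that $\hat{\mathbf M}\succeq c\mathbf I$ on $\ell^2$ for some $c>0$, and that (4) holds. Then, for every real twist $\omega$, if $\mathbf Q_\omega$ is singular, so is $\mathbf M_\omega$.

**Proof.** On the tree, $\omega(x,y)=\theta(y)-\theta(x)$ for some function $\theta$. For a deck transformation $g$, the number $\chi(g)=e^{\theta(gx)-\theta(x)}$ does not depend on $x$. Call a function $\varphi$ *$\chi$-periodic* if $\varphi(gx)=\chi(g)\varphi(x)$. Such functions have the form $e^\theta f$ with $f$ defined on $G$, and $\hat{\mathbf K}(e^\theta f)=e^\theta\mathbf K_\omega f$. We are thus given a nonzero $\chi$-periodic $\varphi$ with $\hat{\mathbf Q}\varphi=0$, and we must find a nonzero $\chi$-periodic $\psi$ with $\hat{\mathbf M}\psi=0$.

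*Step 1: a functional on tails.* A *tail* is a vector $\mathbf z\in\ell^2$, taken modulo finitely supported vectors. Let $\mathcal T$ be the space of tails for which $\hat{\mathbf M}\mathbf z$ has finite support. Let $\mathcal T'\subseteq\mathcal T$ consist of those for which $\hat{\mathbf Q}\hat{\mathbf F}\mathbf z$ also has finite support. Define

$$\lambda'(\mathbf z)=\langle\varphi,\hat{\mathbf Q}\hat{\mathbf F}\mathbf z\rangle,\qquad\mathbf z\in\mathcal T'.$$

This vanishes on finitely supported vectors because $\hat{\mathbf Q}\varphi=0$, so it is well defined. It satisfies $\lambda'(g\mathbf z)=\chi(g)\lambda'(\mathbf z)$. For $\mathbf z=\hat{\mathbf M}^{-1}\hat{\mathbf H}^\intercal\boldsymbol\delta_v$, equation (4) gives $\hat{\mathbf Q}\hat{\mathbf F}\mathbf z=\boldsymbol\delta_v-\hat{\mathbf Q}\hat{\mathbf D}\boldsymbol\delta_v$. Hence $\mathbf z\in\mathcal T'$ and $\lambda'(\mathbf z)=\varphi(v)$. Thus $\lambda'\ne0$.

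*Step 2: splitting tails over branches.* For an oriented edge $e$ of the tree, let $1_e$ be the indicator of the branch consisting of its terminal vertex and all sites beyond it. An operator of finite radius commutes with $1_e$ up to finitely many entries. Multiplication by $1_e$ therefore preserves $\mathcal T$ and $\mathcal T'$.

Let $\mathcal T_e\subseteq\mathcal T$ be the space of tails $1_e\mathbf z$, where $\mathbf z\in\ell^2$ and $\hat{\mathbf M}\mathbf z$ vanishes on the branch. The restriction of $\hat{\mathbf M}$ to the branch is invertible, so $1_e\mathbf z$ is determined by finitely many values of $\mathbf z$ outside the branch. Hence $\mathcal T_e$ is finite-dimensional. Put $\mathcal T'_e=\mathcal T_e\cap\mathcal T'$.

If $\mathbf z\in\mathcal T$ and a finite subtree $K$ contains the support of $\hat{\mathbf M}\mathbf z$, then, as tails,

$$\mathbf z=\sum_{e\text{ leaving }K}1_e\mathbf z,\qquad 1_e\mathbf z\in\mathcal T_e. \tag{20}$$

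Write $e\to e'$ if $e'$ continues $e$ without backtracking. Then $1_{e'}$ maps $\mathcal T_e$ into $\mathcal T_{e'}$ and $\mathcal T'_e$ into $\mathcal T'_{e'}$. Moreover, $\mathbf z=\sum_{e\to e'}1_{e'}\mathbf z$ for $\mathbf z\in\mathcal T_e$.

*Step 3: passing from $\mathcal T'$ to $\mathcal T$.* Let $\mathcal F$ be the space of families of linear functionals $\lambda_e$ on $\mathcal T_e$ with $\lambda_{ge}(g\mathbf z)=\chi(g)\lambda_e(\mathbf z)$. The deck group acts freely on oriented edges with finitely many orbits, so $\mathcal F$ is finite-dimensional. Define a linear map $\mathcal L$ on $\mathcal F$ by

$$(\mathcal L\lambda)_e(\mathbf z)=\sum_{e\to e'}\lambda_{e'}(1_{e'}\mathbf z).$$

Define $\mathcal F'$ and $\mathcal L'$ in the same way from the spaces $\mathcal T'_e$. Restriction maps $\mathcal F$ onto $\mathcal F'$ and carries $\mathcal L$ to $\mathcal L'$. Every eigenvalue of $\mathcal L'$ is therefore an eigenvalue of $\mathcal L$.

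The restrictions of $\lambda'$ form a fixed vector of $\mathcal L'$, which is nonzero by (20). Hence $\mathcal L$ has a nonzero fixed vector $(\lambda_e)$. With $K$ as in (20), set

$$\lambda(\mathbf z)=\sum_{e\text{ leaving }K}\lambda_e(1_e\mathbf z).$$

By the fixed-point equation, this sum does not change when a vertex is added to $K$, and it equals $\lambda_e(\mathbf z)$ for $\mathbf z\in\mathcal T_e$. Thus $\lambda$ is a well-defined nonzero linear functional on $\mathcal T$ with $\lambda(g\mathbf z)=\chi(g)\lambda(\mathbf z)$.

Finally, put $\psi(i)=\lambda(\hat{\mathbf M}^{-1}\boldsymbol\delta_i)$. This function is $\chi$-periodic. It is nonzero because the tails $\hat{\mathbf M}^{-1}\boldsymbol\delta_i$ span $\mathcal T$. It satisfies $(\hat{\mathbf M}\psi)(i)=\lambda(\boldsymbol\delta_i)=0$, as required. ∎

Now fix $k\ge3$, $s$, and $\sigma$. Consider a rule that builds the factors and the matrices $\mathbf D,\mathbf F,\mathbf H$ from labeled balls of radius $2\rho$. The labels come from a finite set and may include edge orientations, orderings of neighbors, and random bits. Apply the rule to a random $k$-regular graph with independent uniform labels. Assume only that $\mathbf M\succeq c\mathbf I$ with probability tending to one, for some $c>0$, and that the largest entrywise error in (3) tends to zero in probability.

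Every finite labeled ball of the $k$-regular tree occurs in the random graph with probability tending to one. Testing with finitely supported vectors gives $\hat{\mathbf M}\succeq c\mathbf I$ for every labeling of the tree. Since there are finitely many labeled balls of radius $2\rho$, all the matrices have uniformly bounded norms. We can then approximate $1/x$ uniformly by polynomials on an interval containing the spectra of $\mathbf M$ and $\mathbf Q$. This shows that each entry of the error in (3) is determined, to any given accuracy, by a ball of bounded radius. Hence (4) holds on the tree for every labeling.

By Proposition 10, the bounds of Propositions 4 and 5 therefore apply to this rule on every connected $k$-regular graph without short cycles on which $\mathbf M\succ0$.
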